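# The Exact Price of Simulation in Quantile Off-Policy Evaluation with Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Shi, Luo, Wang and Song (2022) estimate quantiles of a target policy's return by combining inverse probability weighting with rollouts of a learned generator. Their limit theorem requires the number of rollouts per subject to diverge. We remove this requirement and determine the best possible precision under a simulation budget. With $N$ trajectories of length $K$ and $B$ generator calls, the local minimax variance is $(v/N+\kappa^2/B)/f^2$. Here $v/f^2$ is the usual efficiency bound, and $\kappa$ is an explicit constant with $\kappa^2\le K^3$ whatever the overlap between the policies. A branching estimator comes arbitrarily close to this variance and yields valid confidence intervals. The lower bound covers every procedure that accesses the generator through calls, including calls chosen adaptively. The saving over uniform rollouts can be exponential in $K$.

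*Keywords: quantile treatment effect, off-policy evaluation, generative model, simulation budget, local asymptotic minimax.*

## 1 Introduction

A treatment rule or recommendation policy usually has to be judged from data logged under a different policy. When returns are skewed, or poor outcomes matter most, quantiles are natural criteria. Efficient estimation of a quantile involves the conditional distribution of the return at every decision stage.

Xu et al. (2022) obtain these distributions from conditional generative models. They simulate $M$ continuations of each observed history and insert the averages into a doubly robust equation. Their Theorem 1 gives asymptotic normality when the nuisance errors are $o(N^{-1/4})$ and $M\to\infty$. The number of generator calls must therefore grow faster than the sample size, which is costly for large generators.

Other work improves the statistical requirements on the nuisance functions. Kallus, Mao and Uehara (2024) need the conditional distribution only at a preliminary quantile, and Zhang, Liu and Zhang (2026) use higher-order corrections. For linear targets, van der Laan, Luedtke and Carone (2024), Gu et al. (2026) and Gu (2026) relax product-rate conditions. Garriga et al. (2026) study generative nuisance models with time-varying treatments. In a different setting, simulated moment estimators with a fixed number of draws are known to be normal with an inflated variance (McFadden, 1989; Pakes and Pollard, 1989). To our knowledge, the smallest achievable inflation in doubly robust estimation was unknown, even for one stage.

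We make three contributions.

(i) We prove asymptotic normality, with a consistent standard error, for any budget $B\to\infty$, including $B=o(N)$. The conclusion of Xu et al. is recovered when $B/N\to\infty$.

(ii) We prove a lower bound with the matching constant over all adaptive uses of the budget.

(iii) We show that the optimal simulation variance is at most cubic in the horizon and is bounded independently of overlap. For uniform rollouts it can be exponential in the horizon.

Our sampler combines classical devices: control variates, the allocation of Neyman (1934), and splitting with Russian roulette (Kahn, 1956). The lower bound adopts the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). It uses random perturbations on small cells, as in Robins et al. (2009). From Armstrong (2022) we take the idea of a submodel in which no allocation of draws is more informative than the optimal one. The main new step is the construction of such a submodel for a simulator that can be queried at arbitrary histories.

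Section 2 explains the idea for one stage, and Section 3 gives the general procedure. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Single-Stage Decision Making

Suppose we observe $N$ copies of $(X,A,R)$ and the target policy always selects action 1. Let $I=\mathbb I\{A=1\}$, $b(x)=\mathbb P(A=1\mid X=x)$ and $Q(y|x)=\mathbb P(R\le y\mid X=x,A=1)$. The doubly robust estimate of the target distribution function is

$$
\frac1N\sum_i\Big[\frac{I_i}{\widehat b(X_i)}\mathbb I\{R_i\le y\}+\Big(1-\frac{I_i}{\widehat b(X_i)}\Big)\widehat Q(y|X_i)\Big].
$$

Write $\sigma^2=Q(1-Q)$, evaluated at the target quantile. Replacing each $\widehat Q$ by an average of $B/N$ draws adds a variance of about $\mathbb E\{(1-b)\sigma^2/b\}/B$. This is large when overlap is poor.

Alternatively, center the draws at a rough estimate of $Q$, and give each subject a Poisson number of draws with mean proportional to $|1-I/b|\sigma$. After reweighting, the added variance is about

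$$
\frac{[2\mathbb E\{(1-b)\sigma\}]^2}{B}\le\frac1B .
$$

One might hope to do better by sharing draws between similar subjects, or by fitting a cheaper model to the generator. Theorem 2 shows that no such method improves the constant uniformly.

## 3 Sequential Decision Making

### 3.1 Preliminaries

We observe $N$ independent trajectories $(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$ with law $P$. Covariates are Euclidean and there are $m\ge2$ actions. Let $H_k$ be the history before $A_k$, let $H_{K+1}$ be the whole trajectory, and put $Y=\sum_kR_k$. The behavior policy satisfies $b_k(a|h)\ge\underline b>0$. For $z=(h,a)$, let $P_k(\cdot|z)$ be the law of $H_{k+1}$ given $(H_k,A_k)=z$.

Write $\mathbb E^\pi$ for expectation when the target policy $\pi$ replaces $b$. Under consistency and sequential randomization, the return under $\pi$ has distribution function $F(y)=\mathbb E^\pi\mathbb I\{Y\le y\}$. We estimate its $\tau$th quantile $\eta$, and write $f$ for its density at $\eta$. Set $V_{K+1}(y)=\mathbb I\{Y\le y\}$ and

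$$
Q_k(y|z)=\int V_{k+1}(y|h')P_k(dh'|z),\qquad V_k(y|h)=\sum_a\pi_k(a|h)Q_k(y|h,a).
$$

Let $W_k=\prod_{j\le k}\pi_j(A_j|H_j)/b_j(A_j|H_j)$, with $W_0=1$, and define

$$
Z(y)=V_1(y)+\sum_kW_k\{V_{k+1}(y)-Q_k(y)\}.
$$

Then $Z(y)-F(y)$ is the efficient influence function of $F(y)$ (Kallus and Uehara, 2020). With $\sigma_k^2(z)=\operatorname{Var}\{V_{k+1}(\eta)\mid z\}$, the efficiency bound for $\eta$ is $v/f^2$, where

$$
v=\operatorname{Var}Z(\eta)=\operatorname{Var}V_1(\eta)+\sum_k\mathbb E(W_k^2\sigma_k^2).
$$

For a sequence $\gamma$ of functions $\gamma_k(H_{k+1})$, define

$$
\mu(\gamma)=2\sum_{k=1}^K\mathbb E^\pi\Big[\gamma_k\sum_{j\le k}\{1-b_j(A_j|H_j)\}\Big],\qquad \kappa=\mu(\sigma). \tag{1}
$$

### 3.2 Quantile Off-Policy Evaluation

A generator is a family of kernels $\widehat P_k$. One *call* takes a stage $k$ and a pair $z$, and returns a fresh draw of the reward and next covariate from $\widehat P_k(\cdot|z)$. We may make at most $B$ calls. Put $n=\min(N,B)$.

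Define $\widehat Q_k$, $\widehat V_k$ and $\widehat{\mathbb E}^\pi$ from $\widehat P$, and $\widehat W_k$ from an estimated behavior policy $\widehat b$. For each subject $i$, stage $k$ and action $a$, create a *seed* at $z=(H_{k,i},a)$ with weight

$$
\omega=\frac1N\widehat W_{k-1,i}\,\pi_k(a|H_{k,i})\Big(1-\frac{\mathbb I\{A_{k,i}=a\}}{\widehat b_k(a|H_{k,i})}\Big).
$$

The sequential doubly robust estimator (see Jiang and Li, 2016) is

$$
\widehat F^\infty(y)=\frac1N\sum_i\widehat W_{K,i}\mathbb I\{Y_i\le y\}+\sum_{\text{seeds}}\omega\,\widehat Q_k(y|z). \tag{2}
$$

For deterministic $\pi$, the equation $\widehat F^\infty(y)=\tau$ is that of Xu et al. with $M=\infty$. Our task is to approximate the second sum in (2) within the budget.

### 3.3 Estimation Details

Fix a small constant $\zeta\in(0,1)$.

**Step 1: Sample splitting and nuisance estimation.** Split the data into a fixed number of equal folds. For each fold, use its complement to fit $\widehat b$ and $\widehat P$. Also fit rough regression estimates $\bar Q_k,\bar\sigma_k\in[0,1]$ of $Q_k(\eta|\cdot)$ and $\sigma_k$, which requires no generator calls. Every seed, and everything simulated from it, uses the fits for its own fold. Set

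$$
s_k=\bar\sigma_k+\zeta,\qquad \bar V_k(y|h)=\sum_a\pi_k(a|h)\bar Q_k(h,a)\quad(k\le K),\qquad \bar V_{K+1}=V_{K+1}.
$$

**Step 2: Pilot rollouts.** Let $\Omega=\sum|\omega|$. Draw $\lceil\sqrt B\rceil$ seeds independently with probabilities $|\omega|/\Omega$. Roll each from its stage $k$ to the horizon using $\widehat P$ and $\pi$. Let $\widehat\Lambda$ be $\Omega$ times the average of $\sum_{j\ge k}s_j$ over these rollouts, and let $\widehat\Gamma$ be $\Omega$ times the average of $\sum_{j\ge k}\bar\sigma_j^2/s_j$. Put $c=(1-\zeta)B/\widehat\Lambda$.

**Step 3: Branching simulation.** All counts below are independent Poisson variables.

- At each seed, make a number of *root calls* with mean $c|\omega|s_k(z)$. Give them the sign of $\omega$.
- When a call at $(k,z)$ with $k<K$ returns $h'$, make a number of calls at each $(k+1,(h',a))$ with mean $\pi_{k+1}(a|h')s_{k+1}(h',a)/s_k(z)$. These calls inherit the sign.

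Stop if the total number of calls, including the pilot, reaches $B$. Summing over the calls of this step, define

$$
\widehat F(y)=\frac1N\sum_i\widehat W_{K,i}\mathbb I\{Y_i\le y\}+\sum_{\text{seeds}}\omega\bar Q_k(z)+\frac1c\sum_{\text{calls}}\operatorname{sign}\cdot\frac{\bar V_{k+1}(y|h')-\bar Q_k(z)}{s_k(z)}. \tag{3}
$$

**Step 4: Quantile and variance estimation.** Let $\widehat\eta=\inf\{y:\widehat F(y)\ge\tau\}$. Write the first two terms of (3) as $N^{-1}\sum_i\bar Z_i(y)$, grouping by subject. Define

$$
\widehat v=\frac1N\sum_i\{\bar Z_i(\widehat\eta)-\tau\}^2,\qquad
\widehat f=\frac{\widehat F(\widehat\eta+n^{-1/4})-\widehat F(\widehat\eta-n^{-1/4})}{2n^{-1/4}},\qquad
\widehat{\rm se}^2=\frac{\widehat v/N+\widehat\Gamma/c}{\widehat f^2}.
$$

## 4 Theory

### 4.1 The asymptotic properties of $\widehat\eta$

The empirical counterpart of (1) is

$$
\widehat\mu(\gamma)=\sum_{\text{seeds}}|\omega|\,\widehat{\mathbb E}^\pi\Big(\sum_{j\ge k}\gamma_j\,\Big|\,z\Big).
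$$

**Lemma 1.** *Condition on the data and the pilot rollouts, and ignore the cap on calls. Then $\widehat F(y)$ has mean $\widehat F^\infty(y)$ and variance $\widehat\mu(\gamma^y)/c$, where $\gamma_j^y=\{\widehat V_{j+1}(y)-\bar Q_j\}^2/s_j$. The expected number of calls in Step 3 is $c\,\widehat\mu(s)$.*

To match the lower bound, we allow $P$ to vary with $N$. Fix a law $P_0$. Let $\mathcal N(r)$ contain the laws whose initial distribution, behavior policy and transition kernels have densities in $[1-r,1+r]$ relative to those of $P_0$. We assume $P\in\mathcal N(r_N)$ with $r_N\to0$. The usual fixed-law setting is $r_N=0$.

From now on, $v$, $f$, $\sigma$, $\mu$ and $\kappa$ are evaluated at $P_0$, and other quantities at $P_0$ carry an index $0$.

**Assumptions.** For every $k$:

- **(A1)** $\widehat b_k\ge\underline b$, and $\|\max_a|\widehat b_k-b_k|\|_{P,2}=O_p(\varepsilon_N)$ with $\varepsilon_N\to0$.
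- **(A2)** $\|\sum_a\pi_k\sup_y|\widehat Q_k-Q_k|\|_{P,2}=O_p(\delta_N)$, with $\delta_N\to0$ and $\varepsilon_N\delta_N=o(n^{-1/2})$.
- **(A3)** Near $\eta_0$, $F_0$ has a density that is continuous and positive at $\eta_0$. Also $v>0$.
- **(A4)** $\mathbb E_0^\pi\{|\bar Q_k-Q_k^0(\eta_0)|+|\bar\sigma_k-\sigma_k|\}=o_p(1)$.
- **(A5)** $\|\operatorname{TV}(\widehat P_k,P_k)\|_{P,2}=o_p(1)$.

**Remark.** For deterministic $\pi$, (A1)–(A3) follow from the conditions of Xu et al. We read their total variation condition as conditional on $H_k$, which is how their proof uses it. The product form in (A2) is standard.

Condition (A4) requires no rate and can always be arranged. Divide a training subsample into disjoint parts, and use one part for a consistent preliminary quantile. Working backward with a fresh part each time, regress $\bar V_{k+1}$ at that quantile on $(H_k,A_k)$, and then regress its squared residual. Use only trajectories whose first $k$ actions have positive probability under $\pi$. Nearest-neighbor regression is universally consistent and is bounded in expected $L_1$ norm as an operator on the responses (Stone, 1977). Hence (A4) follows by induction under $P_0$. If $r_N>0$, a subsample of diverging size $o(1/r_N)$ has a law within $o(1)$ of its law under $P_0$.

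Put

$$
\Lambda_\zeta=\mu(\sigma+\zeta),\qquad \Gamma_\zeta=\mu\Big(\frac{\sigma^2}{\sigma+\zeta}\Big),\qquad \kappa_\zeta^2=\frac{\Lambda_\zeta\Gamma_\zeta}{1-\zeta}.
$$

**Theorem 1.** *Suppose (A1)–(A4) hold and $N,B\to\infty$.*

*(a) If $B/N\to\infty$, then*

$$
\sqrt N(\widehat\eta-\eta)=-\frac1{f\sqrt N}\sum_i\{Z_i(\eta)-\tau\}+o_p(1)\ \Rightarrow\ \mathrm N(0,v/f^2).
$$

*(b) If (A5) holds and $\kappa>0$, then, whatever the relative growth of $B$ and $N$,*

$$
\frac{f(\widehat\eta-\eta)}{\sqrt{v/N+\kappa_\zeta^2/B}}\ \Rightarrow\ \mathrm N(0,1).
$$

*In both cases $(\widehat\eta-\eta)/\widehat{\rm se}\Rightarrow\mathrm N(0,1)$. Moreover,*

$$
\kappa^2\le\kappa_\zeta^2\le\frac{\kappa\{\kappa+\zeta K(K+1)\}}{1-\zeta},\qquad \kappa^2\le4\tau(1-\tau)K^3. \tag{4}
$$

**Corollary 1.1.** *In either case, $\widehat\eta\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\rm se}$ has asymptotic coverage $1-\alpha$.*

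### 4.2 The optimal variance

Let $\mathcal C_N$ be the set of triples $(P,\widehat b,\widehat P)$ such that $P\in\mathcal N(r_N)$ and, for all $k$,

$$
\widehat b_k\ge\underline b,\qquad \|\max_a|\widehat b_k-b_k|\|_{P,2}\le\varepsilon_N,\qquad \|\operatorname{TV}(\widehat P_k,P_k)\|_{P,2}\le\delta_N .
$$

As usual in structure-agnostic bounds, the fits are supplied externally. A *procedure* sees the $N$ trajectories and knows $P_0$ and $\widehat b$. It accesses $\widehat P$ through at most $B$ calls. It may randomize, choose each call in light of all earlier answers, and query histories that never occurred. Define

$$
\mathcal R_N(T)=\inf_{\text{procedures }\widetilde\eta}\ \sup_{\mathcal C_N}\ \mathbb E\min\Big\{\frac{f^2(\widetilde\eta-\eta)^2}{v/N+\kappa^2/B},\,T\Big\}.
$$

**Theorem 2.** *Let $P_0$ satisfy (A3) and $\kappa>0$. Suppose its initial distribution and its kernels $P_k^0(\cdot|z)$, $k<K$, have no atoms. Let $\varepsilon_N,\delta_N,r_N\to0$ satisfy*

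$$
\varepsilon_N\delta_N=o(n^{-1/2}),\qquad \varepsilon_N\wedge\delta_N\le r_N,\qquad \frac{r_N(\varepsilon_N\wedge\delta_N)\sqrt n}{\log N}\to\infty. \tag{5}
$$

*Then*

$$
\lim_{T\to\infty}\liminf_{N\to\infty}\mathcal R_N(T)=\lim_{T\to\infty}\limsup_{N\to\infty}\mathcal R_N(T)=1 .
$$

For example, (5) holds for every $B\ge N^{0.6}$ when $\varepsilon_N=\delta_N=N^{-1/4}/\log N$ and $r_N=1/\log N$. These nuisance rates satisfy the conditions of Xu et al.

**Corollary 2.1.** *Under the conditions of Theorem 2, if $B/N\to\beta\in(0,\infty]$, the local minimax variance on the $\sqrt N$ scale is $(v+\kappa^2/\beta)/f^2$. It is within a factor $1+x$ of the efficiency bound exactly when $\beta\ge\kappa^2/(xv)$.*

These theorems fix $K$. The next bound is not sharp in its constant, but it holds in finite samples for any horizon and overlap. Use $L=\lfloor B/K\rfloor\ge1$ rollouts drawn as in Step 2, with returns $Y^{(l)}$. Let $\widetilde F$ be (2) with its second sum replaced by $(\Omega/L)\sum_l\operatorname{sign}(\omega_l)\mathbb I\{Y^{(l)}\le y\}$.

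**Proposition 1.** *For a universal constant $C$,*

$$
\mathbb E\Big(\sup_y|\widetilde F(y)-\widehat F^\infty(y)|\ \Big|\ \text{data}\Big)\le C\,\Omega\sqrt{K/B}.
$$

*Here $\Omega\le N^{-1}\sum_{i,k}(\widehat W_{k-1,i}+\widehat W_{k,i})$, so $\mathbb E\Omega\le2K$ when $\widehat b=b$.*

## 5 An Example

Take two actions, $b_k\equiv1/2$ and a deterministic target policy. Let the covariates be atomless and the rewards vanish before stage $K$. Let $R_K$ be standard normal and independent of the past. Then

$$
v=2^K\tau(1-\tau),\qquad \kappa^2=K^2\tau(1-\tau).
$$

Giving every seed of nonzero weight $M$ independent rollouts adds the variance

$$
\frac{\tau(1-\tau)}{NM}\sum_k\mathbb EW_{k-1}^2=\frac{(2^K-1)\tau(1-\tau)}{NM}
$$

and takes at least $NMK$ calls. At equal budgets, this exceeds the optimum by a factor of at least $(2^K-1)/K$. The table gives the calls per subject needed to come within 1% of the efficiency bound, computed from these asymptotic formulas.

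| $K$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Uniform rollouts, at least | 150 | 485 | 1000 | 2000 |
| Optimal | 100 | 78.1 | 9.77 | 0.038 |

If $K\to\infty$ and $\widehat b=b$, Proposition 1 makes the simulation error $o_p(\sqrt{v/N})$ once $B/N\gg K^32^{-K}$. A vanishing number of calls per subject then suffices for the simulation error to be negligible.

## 6 Conclusion

A budget of $B$ generator calls adds exactly $\kappa^2/(Bf^2)$ to the local minimax variance of a return quantile. The lower bound concerns generators accessed by sampling. It does not apply when $\widehat Q_k$ is available in closed form, as for a single-stage Gaussian mixture. It also uses atomless histories, since repeated histories allow seeds of opposite sign to cancel. We have not determined the optimal constant in that case.

# Supplementary Material

Unless called universal, constants may depend on $K$, $m$, $\underline b$, $\zeta$ and $P_0$.

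## A Basic Results

### A.1 Proof of Lemma 1

The *family* of a call consists of the call and all its descendants. Let $J(y)$ be the sum over a family of the fractions in (3), without the sign. For a family started at $(k,z)$, we claim that

$$
s_k\mathbb EJ=\widehat Q_k-\bar Q_k,\qquad
s_k\mathbb EJ^2=\widehat{\mathbb E}^\pi\Big(\sum_{j\ge k}\gamma_j^y\,\Big|\,z\Big),\qquad
s_k\mathbb E(\text{size})=\widehat{\mathbb E}^\pi\Big(\sum_{j\ge k}s_j\,\Big|\,z\Big). \tag{6}
$$

This is immediate for $k=K$. Suppose it holds at stage $k+1$. Given the first output $h'$, the descendants contribute a compound Poisson sum. Its mean is $(\widehat V_{k+1}-\bar V_{k+1})/s_k$ and its variance is $s_k^{-1}\widehat{\mathbb E}^\pi(\sum_{j>k}\gamma_j^y\mid h')$. Hence

$$
\mathbb E(J\mid h')=(\widehat V_{k+1}-\bar Q_k)/s_k.
$$

Averaging the first and second conditional moments over $h'$ gives the first two identities. The expected number of descendants given $h'$ is $s_k^{-1}\widehat{\mathbb E}^\pi(\sum_{j>k}s_j\mid h')$, which gives the third.

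Each seed starts a Poisson number of independent families, with mean $c|\omega|s_k$. The lemma follows from (6) and the compound Poisson moment formulas. ∎

The same induction applies to an increment $J(y')-J(y)$, with $\bar Q$ replaced by zero and $\widehat V$ by its increment. Note also that $J(y)$ is nondecreasing in $y$.

### A.2 A maximal inequality

**Lemma 2.** *Let $\Psi_1,\Psi_2,\dots$ be i.i.d. nondecreasing right-continuous processes on an interval, with $0\le\Psi_i\le\bar\Psi_i$. Let $\nu$ be a fixed integer or an independent Poisson variable. For a universal $C$,*

$$
\mathbb E\sup_y\Big|\sum_{i\le\nu}\Psi_i(y)-\mathbb E\nu\,\mathbb E\Psi_1(y)\Big|\le C(\mathbb E\nu\,\mathbb E\bar\Psi_1^2)^{1/2}.
$$

*Proof.* For $y<y'$,

$$
\mathbb E\{\Psi_1(y')-\Psi_1(y)\}^2\le\mathbb E[\bar\Psi_1\{\Psi_1(y')-\Psi_1(y)\}].
$$

The right side defines a measure of mass at most $\mathbb E\bar\Psi_1^2$. For $0<x\le1$, cut the interval into $O(x^{-2})$ points and open intervals, with each open interval of mass at most $x^2\mathbb E\bar\Psi_1^2$. This gives $O(x^{-2})$ brackets of $L_2$ size $x\|\bar\Psi_1\|_2$.

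The expected supremum of an empirical process is at most a universal constant times its bracketing entropy integral (van der Vaart, 1998, Corollary 19.35). This proves the claim for fixed $\nu$. For Poisson $\nu$, condition on $\nu$ and use $\mathbb E|\nu-\mathbb E\nu|\le(\mathbb E\nu)^{1/2}$. ∎

### A.3 Proof of Proposition 1

Given the data, $\Omega\operatorname{sign}(\omega_l)\mathbb I\{Y^{(l)}\le y\}$ has mean $\sum\omega\widehat Q_k(y|z)$. Apply Lemma 2 to its positive and negative parts, and use $L\ge B/(2K)$. The bound on $\Omega$ is the triangle inequality, and $\mathbb EW_k=1$. ∎

## B Proof of Theorem 1

Statements about sample averages are proved fold by fold, conditionally on the training data. Since $P\in\mathcal N(r_N)$, we have $dF/dF_0=1+O(r_N)$ and $\eta\to\eta_0$. Let $I_N=(\eta-n^{-1/3},\eta+n^{-1/3}]$, so that $F(I_N)\to0$.

**Step 1: The cap is not reached.** The first-stage seeds give $\Omega\ge\underline b$, and $\Omega$ is bounded above. Each pilot summand $\sum_js_j$ lies in $[\zeta,2K]$. Therefore $c\asymp B$, and Chebyshev's inequality gives $\widehat\Lambda/\widehat\mu(s)\to1$ in probability.

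Offspring counts are Poisson with means at most $2/\zeta$, and there are at most $K$ generations. Family sizes, and hence $\sup_y|J(y)|$, have uniformly bounded moments of every fixed order. By Lemma 1, the number of branching calls has conditional mean $\{1-\zeta+o_p(1)\}B$. Its conditional variance is $O(B)$, and the pilot uses $O(\sqrt B)$ calls. The cap is thus reached with probability tending to zero, and we ignore it.

**Step 2: The estimator with unlimited simulation.** Write (2) as $N^{-1}\sum_i\widehat Z_i(y)$. If $\widehat Q$ is replaced by $Q$, the summand becomes $V_1+\sum_k\widehat W_k(V_{k+1}-Q_k)$, which has mean $F$. Consequently

$$
\mathbb E\widehat Z(y)-F(y)=\sum_k\mathbb E\Big[\widehat W_{k-1}\sum_a\pi_k\Big(1-\frac{b_k}{\widehat b_k}\Big)(\widehat Q_k-Q_k)\Big]=O_p(\varepsilon_N\delta_N)
$$

uniformly in $y$.

The process $\widehat Z$ is a difference of two bounded nondecreasing processes. Since $\widehat W_k\le CW_k$, their expected increments over $I_N$ are $O_p\{F(I_N)+\delta_N\}=o_p(1)$. Apply Lemma 2 first on the whole line and then to the increments within $I_N$. This gives

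$$
\sup_y|\widehat F^\infty-F|=O_p(n^{-1/2}),\qquad
\sup_{y\in I_N}|(\widehat F^\infty-F)(y)-(\widehat F^\infty-F)(\eta)|=o_p(n^{-1/2}). \tag{7}
$$

Also $\|\widehat Z(\eta)-Z(\eta)\|_{P,2}=o_p(1)$, so Chebyshev's inequality gives

$$
\widehat F^\infty(\eta)-\tau=\frac1N\sum_i\{Z_i(\eta)-\tau\}+o_p(n^{-1/2}). \tag{8}
$$

The summands are bounded and centered, and their variance tends to $v$. Their sum divided by $\sqrt N$ therefore converges to $\mathrm N(0,v)$.

**Step 3: Uniform control of the simulation error.** Let $\mathcal E=\widehat F-\widehat F^\infty$. Given the data and pilot, the families of each sign form a Poisson sample. Fix an interval $I$ and apply Lemma 2 to the increments of $J$ from its left endpoint. The increments of $\widehat V_{j+1}$ over $I$ lie in $[0,1]$ and have mean $\widehat Q_k(I|z)$ along a rollout from $(k,z)$. The increment version of (6) thus yields

$$
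\mathbb E\Big\{\sup_{y,y'\in I}|\mathcal E(y)-\mathcal E(y')|\ \Big|\ \text{data, pilot}\Big\}\le C\Big\{\frac1B\sum_{\text{seeds}}|\omega|\widehat Q_k(I|z)\Big\}^{1/2}.
$$

The sum is bounded for $I=\mathbb R$. For $I=I_N$ it is $o_p(1)$, by the increment bound in Step 2. Lemma 1 also gives $\mathcal E(\eta)=O_p(B^{-1/2})$. Hence (7) holds with $\widehat F$ in place of $\widehat F^\infty$.

**Step 4: Inversion.** The first bound in (7) and (A3) imply $\widehat\eta-\eta=O_p(n^{-1/2})$. Insert the second bound into $\widehat F(\widehat\eta-1/n)<\tau\le\widehat F(\widehat\eta)$ to obtain

$$
f(\widehat\eta-\eta)=-\{\widehat F^\infty(\eta)-\tau\}-\mathcal E(\eta)+o_p(n^{-1/2}). \tag{9}
$$

When $B/N\to\infty$, (8) and (9) prove part (a).

**Step 5: The limit of the simulation error.** We claim that, under (A5),

$$
\widehat\mu(\gamma)=\mu(\gamma)+o_p(1) \tag{10}
$$

for uniformly bounded $\gamma$ determined by the training data. Here each fold's contribution is rescaled to an average over that fold.

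First replace the average by its conditional expectation, and $\widehat b$ by $b$. Next replace the generator rollouts by true rollouts. Coupling them until their first disagreement bounds the error by $C\sum_j\mathbb E^\pi\operatorname{TV}(\widehat P_j,P_j)=o_p(1)$. Finally,

$$
\mathbb E\Big(\Big|1-\frac{\mathbb I\{A_k=a\}}{b_k(a|H_k)}\Big|\ \Big|\ H_k\Big)=2\{1-b_k(a|H_k)\}.
$$

Changing measure with $W_{k-1}$ leaves $2\sum_k\mathbb E^\pi\{(1-b_k)\sum_{j\ge k}\gamma_j\}$. This equals $\mu(\gamma)+O(r_N)$, proving (10).

By (A2) and (A3), $\widehat V_{j+1}(\eta)\to V^0_{j+1}(\eta_0)$ in $L_1(P_0^\pi)$, in probability. Together with (A4) and (10), this gives

$$
\widehat\mu(\gamma^\eta)\to\Gamma_\zeta,\qquad \widehat\Lambda\to\Lambda_\zeta,\qquad \widehat\Gamma\to\Gamma_\zeta
$$

in probability. The compound Poisson formula and the bounded third moments of $J$ imply

$$
\mathbb E\{e^{ix\sqrt c\,\mathcal E(\eta)}\mid\text{data, pilot}\}=\exp\{-x^2\widehat\mu(\gamma^\eta)/2+O(|x|^3c^{-1/2})\}.
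$$

Thus $\sqrt B\,\mathcal E(\eta)\Rightarrow\mathrm N(0,\kappa_\zeta^2)$, asymptotically independently of the average in (8). Part (b) follows from (9) along every subsequence on which $B/N$ converges in $[0,\infty]$, and hence along the full sequence.

**Step 6: The standard error and the constants.** The bound $\sup|\widehat F-F|=O_p(n^{-1/2})$ gives $\widehat f\to f$. By (A1), (A4) and $F(I_N)\to0$, we have $N^{-1}\sum_i|\bar Z_i(\widehat\eta)-Z_i(\eta)|=o_p(1)$. All these variables are bounded, so $\widehat v\to v$. In case (a), $\widehat\Gamma/c=O(1/B)$ is negligible. In case (b), $B\widehat\Gamma/c\to\kappa_\zeta^2$.

Cauchy–Schwarz gives $\kappa^2\le\Lambda_\zeta\Gamma_\zeta$. Also $\Gamma_\zeta\le\kappa$ and $\mu(1)\le K(K+1)$. These facts prove the first part of (4). Under $P_0^\pi$, the variables $V^0_{k+1}(\eta_0)-Q^0_k(\eta_0)$ are among the martingale increments of $\mathbb I\{Y\le\eta_0\}$. Therefore $\sum_k\mathbb E_0^\pi\sigma_k^2\le\tau(1-\tau)$, and

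$$
\kappa^2\le4\Big(\sum_kk\,\mathbb E_0^\pi\sigma_k\Big)^2\le4K^3\tau(1-\tau). \qquad ∎
$$

## C Proof of Theorem 2

For the upper bound, take any sequence of triples in $\mathcal C_N$. Coupling, Jensen's inequality and positivity give (A2), while (A1) and (A5) hold by definition. Arrange (A4) as in the Remark. Theorem 1(b) then gives $\limsup_N\mathcal R_N(T)\le\kappa_\zeta^2/\kappa^2$. Let $\zeta\downarrow0$.

For the lower bound, we put a prior on $\mathcal C_N$ indexed by a scalar $u$ and a Gaussian field. We show that the quantile is asymptotically linear in $u$. We then compare the experiment with one whose Fisher information about $u$ is at most $1+o(1)$.

**Step 1: Construction.** Fix $\zeta\in(0,1)$ and $U>0$. For $|u|\le U$, put

$$
\rho^2=\frac vN+\frac{\Gamma_\zeta^2}B,\qquad \theta=\frac{u\Gamma_\zeta}{B\rho},\qquad \vartheta=\frac u{N\rho}.
$$

Then $\rho\asymp n^{-1/2}$ and $\theta,\vartheta=O(\rho)$. All estimates in $N$ below are uniform in $u$. By (5), we can choose positive $t=o(t_0)$ and $t_0=o(r_N)$ such that

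$$
(\rho/t)\log N=o(\varepsilon_N\wedge\delta_N).
$$

Let $\chi(x)=t_0\tanh(x/t_0)$.

In this proof, $V_k$, $Q_k$ and $W_k$ are evaluated at $P_0$ and $\eta_0$. Define

$$
\xi_k=V_{k+1}-Q_k,\qquad \phi_k=\frac{\xi_k}{\sigma_k+\zeta},\qquad \ell_0=1+\vartheta(V_1-\tau),\qquad \ell_k(x)=1+\chi(x)\phi_k+\vartheta W_k\xi_k .
$$

Under $P_k^0(\cdot|z)$, the function $\phi_k$ has mean zero and second moment at most one. If $x$ depends only on $z$, then $\ell_k(x)$ is a conditional density, and it equals $1+o(r_N)$ uniformly.

Group the histories at each stage into cells. Two histories share a cell if their past actions agree and their other coordinates lie in the same dyadic cube of a given mesh. Attach independent standard Gaussian variables $g(h,a)$ to each stage, cell and action. For $z=(h_k,a_k)$ with prefixes $(h_j,a_j)$, let

$$
G_k(z)=\sum_{j\le k}g(h_j,a_j).
$$

We let the mesh tend to zero for fixed $N$ and $B$, and only afterwards let $N\to\infty$.

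Set $d_k(a,a')=2\,\mathbb I\{a\ne a'\}-\mathbb I\{k=1\}$ and

$$
e_k(h,a')=\exp\Big\{\frac\theta t\sum_ad_k(a,a')g(h,a)-\frac{\theta^2}{2t^2}\sum_ad_k(a,a')^2\Big\}.
$$

This is the likelihood ratio for shifting $g(h,\cdot)$ by $(\theta/t)d_k(\cdot,a')$. To keep it bounded, let $\mathbb I_h=\mathbb I\{\max_a|g(h,a)|\le\log N\}$ and put

$$
\widetilde e_k=1+(e_k-1)\mathbb I_h-\mathbb E_g\{(e_k-1)\mathbb I_h\}.
$$

Gaussian tail bounds give

$$
\mathbb E_g\widetilde e_k=1,\qquad \sup|\widetilde e_k-1|=o(\varepsilon_N\wedge\delta_N),\qquad \mathbb E_g|\widetilde e_k-e_k|=O(N^{-3}). \tag{11}
$$

Let $\bar e_k(h)=\sum_{a'}b_k^0(a'|h)\widetilde e_k(h,a')$ and $\bar e_{K+1}=1$. The triple indexed by $(u,g)$ has initial density proportional to $\bar e_1\ell_0$ relative to $P_0$, and

$$
\widehat b_k=b_k^0,\qquad b_k=\frac{b_k^0\widetilde e_k}{\bar e_k},\qquad
\frac{d\widehat P_k}{dP_k^0}=1+\chi(tG_k)\phi_k,\qquad
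\frac{dP_k}{dP_k^0}\propto\bar e_{k+1}\,\ell_k(tG_k+\theta).
$$

By (11), every normalizing constant is $1+o(\varepsilon_N\wedge\delta_N)$. Since $\chi$ is 1-Lipschitz, $\operatorname{TV}(\widehat P_k,P_k)=o(\delta_N)$ uniformly. Also $|\widehat b_k-b_k|=o(\varepsilon_N)$ and $P\in\mathcal N(r_N)$. For large $N$, every such triple therefore belongs to $\mathcal C_N$, whatever the mesh.

For $k<K$, condition on the field up to stage $k$. The normalizer of $P_k(\cdot|z)$ then has mean one and variance at most $C\sum_{\text{cells}}P_k^0(\text{cell}|z)^2$. This variance vanishes with the mesh because there are no atoms. The same argument applies to the initial normalizer, and the last normalizer equals one. Thus all normalizers converge boundedly in probability to one as the mesh shrinks.

**Step 2: The quantile.** Apart from normalizers, the target-policy law has density $\ell_0\prod_k\bar e_k\ell_k(tG_k+\theta)$ relative to $P_0^\pi$. Trajectories in different first-stage cells involve independent Gaussian variables. Two independent trajectories share that cell with vanishing probability. Hence the integral of this density over $\{Y\le y\}$ concentrates at its mean over $g$ as the mesh shrinks.

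To compute the mean, replace $\widetilde e_k$ by $e_k$, at a cost $O(N^{-3})$. Represent the sum in $\bar e_k$ by auxiliary actions $A_k'\sim b_k^0(\cdot|H_k)$, drawn independently given the trajectory. Put $D_k=\sum_{j\le k}\mathbb I\{A_j\ne A_j'\}$. Since $1+\sum_{j\le k}d_j(A_j,A_j')=2D_k$, shifting the Gaussian variables shows that the mean is

$$
\bar F_u(y)=\mathbb E_0^\pi\Big[\mathbb I\{Y\le y\}\,\ell_0\prod_k\ell_k(tG_k^\circ+2\theta D_k)\Big].
$$

Here $G^\circ$ is an independent standard Gaussian random walk, and the expectation also covers $G^\circ$ and $A'$. The function $\bar F_u$ is a distribution function with $d\bar F_u/dF_0=1+o(1)$ uniformly.

Because $t$ and $\theta$ are $o(t_0)$, the derivative $\chi'(tG_k^\circ+2\theta D_k)$ tends boundedly in probability to one. Uniformly in $y$, therefore,

$$
\partial_u\bar F_u(y)=\mathbb E_0^\pi\Big[\mathbb I\{Y\le y\}\Big\{\frac{V_1-\tau+\sum_kW_k\xi_k}{N\rho}+\frac{2\Gamma_\zeta}{B\rho}\sum_kD_k\phi_k\Big\}\Big]+o(\rho).
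$$

We have $\mathbb E_0^\pi(\mathbb I\{Y\le\eta_0\}\xi_k\mid H_k,A_k)=\sigma_k^2$. Given the trajectory, $D_k$ has mean $\sum_{j\le k}\{1-b_j^0(A_j|H_j)\}$. For $y=\eta_0+o(1)$, it follows that

$$
\partial_u\bar F_u(y)=\frac v{N\rho}+\frac{\Gamma_\zeta^2}{B\rho}+o(\rho)=\rho+o(\rho).
$$

Let $\bar\eta$ be the $\tau$th quantile of $\bar F_0$, which is a known number. By (A3), the quantile of the triple $(u,g)$ satisfies

$$
\eta=\bar\eta-u\rho/f+o(\rho), \tag{12}
$$

with probability over $g$ tending to one as the mesh shrinks.

**Step 3: A comparison experiment.** Fix a procedure. Its transcript consists of the data, its own random numbers, and the calls with their answers. Take as reference the transcript law under data law $P_0$ and generator $(P_k^0)$. After averaging over $g$, the transcript has density

$$
\mathbb E_g\Big[\prod_{i=1}^Np_{u,g}(H_{K+1,i})\prod_{\text{calls}}\{1+\chi(tG_k(z))\phi_k\}\Big], \tag{13}
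$$

where $p_{u,g}$ is the trajectory density. Let $\mathcal D$ be the event that the $N$ subjects occupy different first-stage cells.

On $\mathcal D$, replace $p_{u,g}$ in (13) by

$$
p^*_{u,g}=\ell_0\prod_ke_k(H_k,A_k)\,\ell_k(tG_k+\theta).
$$

As the mesh shrinks, this changes (13) by at most $O(N^{-2})$ in $L_1$. To see this, note that the product over calls integrates to one given the data and $g$, so only the data factors matter. Removing the normalizers has a vanishing cost by bounded convergence. On $\mathcal D$, the remaining factors for different subjects are independent under the law of $g$. With either $e_k$ or $\widetilde e_k$, each factor integrates to one over $g$ and its trajectory. Telescoping over subjects and using (11) bounds the cost of replacing $\widetilde e_k$ by $e_k$ by $N\cdot O(N^{-3})$.

The factors $e_k$ now shift distinct coordinates of $g$. Absorbing them into the Gaussian law changes $tG_k(z)$ into $tG_k(z)+\theta\iota(z)$, where

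$$
\iota(z)=\sum_i\sum_{j\le k}\mathbb I\{h_j\text{ and }H_{j,i}\text{ share a cell}\}\,d_j(a_j,A_{j,i}).
$$

On $\mathcal D$, at most one subject $i$ contributes. If one does, the matching stages form an initial segment $1,\dots,j^*$. Cells record past actions, so $a_j=A_{j,i}$ for $j<j^*$. Hence $\iota(z)=-1+2\,\mathbb I\{a_{j^*}\ne A_{j^*,i}\}$. We conclude that

$$
|\iota(z)|\le1\ \text{ for every possible query},\qquad \iota(H_{k,i},A_{k,i})=-1. \tag{14}
$$

The second identity turns each data factor $\ell_k(tG_k+\theta)$ into $\ell_k(tG_k)$.

Thus, on $\mathcal D$, the modified density is exactly the transcript density in the following experiment.

1. Draw the standard Gaussian field $g$.
2. Draw $N$ independent trajectories with density $\ell_0\prod_k\ell_k(tG_k)$ relative to $P_0$.
3. Answer a call at $(k,z)$ from the density $1+\chi\{tG_k(z)+\theta\iota(z)\}\phi_k$ relative to $P_k^0(\cdot|z)$, taking $\iota=0$ outside $\mathcal D$.

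In this experiment, the probability of $\mathcal D$ tends to one as the mesh shrinks. The total variation distance between its transcript law and (13) is therefore at most $O(N^{-2})$ in that limit.

**Step 4: Information.** Reveal $g$ in the comparison experiment. Its law does not depend on $u$. The likelihood is a finite product of smooth conditional densities, each uniformly $1+o(1)$. The score is thus a sum of martingale differences, even when calls are chosen adaptively.

A trajectory depends on $u$ only through $\vartheta$, and contributes information $\{1+o(1)\}v/(N\rho)^2$. By (14), $|\chi'|\le1$ and $\int\phi_k^2\,dP_k^0\le1$, each call contributes at most $\{1+o(1)\}\Gamma_\zeta^2/(B\rho)^2$. Uniformly over procedures and meshes, the Fisher information satisfies

$$
\mathcal I(u)\le\{1+o(1)\}\frac{v/N+\Gamma_\zeta^2/B}{\rho^2}=1+o(1).
$$

**Step 5: Conclusion.** Give $u$ the squared-cosine prior on $[-U,U]$, whose Fisher information is below $10/U^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error is at least the reciprocal of the sum of the prior information and the average of $\mathcal I(u)$. Every estimator of $u$ in the comparison experiment thus has Bayes risk at least $\{1+10/U^2+o(1)\}^{-1}$.

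Apply this to the projection $\widetilde u$ of $f(\bar\eta-\widetilde\eta)/\rho$ onto $[-U,U]$. Its loss is at most $4U^2$, so Step 3 transfers the bound to the mixture (13), up to $o(1)$. On the event where (12) holds,

$$
(\widetilde u-u)^2\le\min\{f^2(\widetilde\eta-\eta)^2/\rho^2,\,4U^2\}+o(1).
$$

The maximum risk over $\mathcal C_N$ is at least the Bayes risk for every mesh. Finally, $\rho^2\ge(\Gamma_\zeta/\kappa)^2(v/N+\kappa^2/B)$. For $T\ge4U^2$ we obtain

$$
\liminf_N\mathcal R_N(T)\ge\frac{(\Gamma_\zeta/\kappa)^2}{1+10/U^2}.
$$

Let $T\to\infty$, then $U\to\infty$, and then $\zeta\downarrow0$. Since $\Gamma_\zeta\uparrow\kappa$, the right side tends to one. ∎
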